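\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{{\bf R}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\begin{document}
\title{Transversality and Lipschitz quotients\\ in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transversality, in the metric sense familiar from the analysis of alternating projections, between the subspace $H\times\{0\}$ and the graph of a Lipschitz mapping $f\colon H\to K$. Here $H$ and $K$ are separable Hilbert spaces, with $H$ infinite-dimensional, and uniform transversality means that $f$ is a Lipschitz quotient. When $\dim K\ge 3$, we prove that the possible intersections are exactly the nonempty closed sets with empty interior whose complements satisfy a twisted cone condition. We also prove that every mapping that is Lipschitz and metrically regular at large scales is a bounded perturbation of a Lipschitz quotient. Finally, for $1\le p<\infty$, we construct Lipschitz quotients of $\ell_p$ and of $L_p$ onto themselves that vanish on a hyperplane. Thus there is no Gorelik principle for Lipschitz quotients, even in Hilbert space, answering a question of Bates, Johnson, Lindenstrauss, Preiss and Schechtman.
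\end{abstract}

\section{Transversality}
For smooth manifolds, transversality has two kinds of consequences. Some are metric: the intersection survives small translations, and points near both manifolds are near the intersection. Others are structural: the intersection is a manifold, whose codimension is the sum of the two codimensions.

Drusvyatskiy, Ioffe and Lewis \cite{DIL} showed how little the metric theory depends on smoothness. For arbitrary closed sets in Euclidean space, transversality by itself forces local linear convergence of alternating projections. Our subject is the structural theory, in Hilbert space, the original setting of that method. Which sets can arise as transversal intersections? And if two sets look transversal at a given resolution, are they close to sets that really are?

We use the global form of a characterization recalled in \cite{DIL}. Closed sets $X$ and $Y$ in a Hilbert space are {\em uniformly transversal} if, for some constant $\tau$, all translates $X',Y'$ of $X,Y$ satisfy
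\begin{equation}\label{trans}
d(w,X'\cap Y')~\le~\tau\big(d(w,X')+d(w,Y')\big)\quad\mbox{for all } w.
\end{equation}
We consider the simplest nonsmooth case, where one set is a Lipschitz graph and the other is a subspace.

Call a mapping $f$ between metric spaces {\em regular}, with {\em modulus} $\kappa$, if
\[
d\big(x,f^{-1}(y)\big)~\le~\kappa\, d\big(f(x),y\big)\quad\mbox{for all $x$ and $y$.}
\]
This is global metric regularity \cite{Ioffe}. A mapping that is both Lipschitz and regular is a {\em Lipschitz quotient} \cite{BJLPS}. Compositions and finite products of Lipschitz quotients are again Lipschitz quotients. Throughout, $H$ and $K$ are nonzero separable real Hilbert spaces.

\begin{prop}\label{graph}
For an $L$-Lipschitz mapping $f\colon H\to K$, the graph $X$ of $f$ and the subspace $Y=H\times\{0\}$ are uniformly transversal if and only if $f$ is regular.
\end{prop}

\begin{proof}
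We may take $X'=X$ and $Y'=H\times\{y\}$, so $X'\cap Y'=f^{-1}(y)\times\{y\}$. Setting $w=(x,f(x))$ in (\ref{trans}) gives regularity. Conversely, for $w=(x,u)$, regularity gives
\[
d(w,X'\cap Y')~\le~\kappa|f(x)-u|+(\kappa+1)|u-y|,
\]
and we have $|f(x)-u|\le(1+L)d(w,X)$ and $|u-y|=d(w,Y')$.
\end{proof}

The intersection $X\cap Y$ is a copy of the zero set of $f$. Our two questions therefore concern zero sets of Lipschitz quotients, and approximation by Lipschitz quotients.

\section{Intersections and perturbations}
Regularity lets us increase $|f|$ at a linear rate from any starting point. When $f$ is Lipschitz, doing so carries us steadily away from the zero set. This suggests a condition of the twisted cone, or John, type.

\begin{defn}
A nonempty closed set $Z\subset H$ has the {\em escape property}, with constant $\lambda\in(0,1]$, if it has empty interior and every point outside $Z$ is the initial point of a $1$-Lipschitz curve $\gamma\colon\R_+\to H$ satisfying $d(\gamma(t),Z)\ge\lambda t$ for all $t\ge0$.
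\end{defn}

Our first theorem says that there is no other restriction.

\begin{thm}[Transversal intersections]\label{zeros}
Suppose $\dim H=\infty$ and $3\le\dim K\le\infty$. A nonempty closed set $Z\subset H$ is the zero set of a Lipschitz quotient $f\colon H\to K$ if and only if it has the escape property. The Lipschitz constant and the modulus of $f$ can be bounded in terms of the escape constant alone.
\end{thm}

Closed convex sets with empty interior have the escape property: follow a normal ray. So do compact sets: from a point at distance $d$, follow a ray orthogonal to that point and to a finite $\frac{d}{10}$-net in the set. The classical codimension count thus fails in both directions. A Lipschitz graph of codimension three can meet $H\times\{0\}$ transversally in a single point, and a Lipschitz graph of infinite codimension can meet it transversally in a hyperplane.

The second theorem turns approximate transversality into exact transversality.

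\begin{thm}[Approximate transversality]\label{coarse}
Suppose $\dim H=\infty$. Consider a mapping $g\colon H\to K$ and constants $L,c,r>0$ such that
\begin{equation}\label{cl}
|g(x)-g(x')|~\le~L\max\{|x-x'|,r\}\quad\mbox{for all } x,x'\in H,
\end{equation}
and such that, for each $x\in H$ and unit vector $v\in K$, some $z\in H$ satisfies
\begin{equation}\label{co}
|z-x|\le r\quad\mbox{and}\quad \ip{g(z)-g(x)}{v}\ge cr.
\end{equation}
Then there is a $C$-Lipschitz mapping $f\colon H\to K$, regular with modulus $C$, satisfying $|f-g|\le Cr$ everywhere. The constant $C$ depends only on $L$ and $c$.
\end{thm}

Conversely, any bounded perturbation of a Lipschitz quotient satisfies these hypotheses for suitable constants. The hypotheses hold in particular for the coarse quotient mappings of Zhang \cite{Zhang}.

We now discuss the background. The Gorelik principle \cite{Gorelik,JLS} says, roughly, that a uniform homeomorphism of Banach spaces cannot carry a large ball in a subspace of finite codimension close to a subspace of infinite codimension. It is a basic tool in the nonlinear classification of the spaces $\ell_p$ and $L_p$. Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJLPS} showed that a uniform quotient mapping of Hilbert space can collapse a ball, and asked whether there is a Gorelik principle for Lipschitz quotients. Theorem \ref{zeros} gives a negative answer. A separate argument does the same in the spaces for which the principle was devised.

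\begin{thm}[Hyperplanes]\label{banach}
For any nonzero real Banach space $Y$ and $1\le p<\infty$, some Lipschitz quotient from $\ell_p(Y)$ onto $Y$ vanishes on a closed hyperplane. In particular, each of $\ell_p$ and $L_p[0,1]$ has such a Lipschitz quotient onto itself.
\end{thm}

The closest earlier result is Cs\"ornyei's Lipschitz quotient from $\R^3$ onto $\R^2$ that collapses a plane \cite{Cs}. Level sets of Lipschitz quotients with low-dimensional targets are studied in \cite{plane,Rand}. Very degenerate Lipschitz quotients are also known when the domain contains $\ell_1$ \cite{trees}, but we know of no earlier answer to the question above for reflexive domains. We do not address the conjecture in \cite{BJLPS} about discreteness of Lipschitz quotients of $\R^n$ onto itself.

Theorems \ref{zeros} and \ref{coarse} both follow from our main result, Theorem \ref{absorb}. It perturbs the identity on $H$ so as to create infinitely many additional variables, all of which can be controlled independently at a linear rate. The topological models are the stability theorem of Anderson and Schori \cite{AS} and the construction of open mappings on manifolds by Wilson \cite{Wilson} and Walsh \cite{Walsh}, none of which gives Lipschitz bounds. To verify regularity we follow \cite{DIL}: we show that one of two partial slopes is always large, and apply an error bound.

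\section{Slope and error bounds}
The {\em slope} of a function $E$ at a point $x$ in a metric space is
\[
|\nabla E|(x)~=~\limsup_{w\to x,\ w\ne x}\frac{\big(E(x)-E(w)\big)^+}{d(x,w)}.
\]
We need the following special case of \cite[Basic Lemma, Chapter 1]{Ioffe}, also proved in \cite[Theorem 5.1]{DIL}.

\begin{thm}[Error bound]\label{error}
Consider a continuous function $E\ge0$ on a complete metric space, a point $x$, and constants $c>0$ and $R>E(x)/c$. If $|\nabla E|(w)\ge c$ whenever $E(w)>0$ and $d(w,x)\le R$, then $d\big(x,E^{-1}(0)\big)\le E(x)/c$.
\end{thm}

A function $u$ {\em climbs at rate $c$} at $x$ if there are points $x'\ne x$, arbitrarily near $x$, with $u(x')-u(x)\ge c\,d(x,x')$. We write $S$ for the unit sphere of $K$, with its geodesic metric.

\begin{cor}\label{climb}
Consider a Lipschitz mapping $F$ from a complete metric space into $K$, and a constant $c>0$. If $\ip{F}{v}$ climbs at rate $c$ at each point $x$, for each unit vector $v$, then $F$ is regular with modulus $1/c$. The same holds for mappings into $S$ (when $\dim K\ge2$), using only the unit vectors $v\perp F(x)$.
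\end{cor}

\begin{proof}
Given $y\ne F(x)$, let $v$ be the initial direction of a shortest path from $F(x)$ to $y$. Then
\[
d\big(F(x'),y\big)~\le~d\big(F(x),y\big)-\ip{F(x')-F(x)}{v}+o\big(d(x,x')\big).
\]
Hence Theorem \ref{error} applies to $E=d(F(\cdot),y)$.
\end{proof}

To pass from growth at a fixed scale to a bound on slope, we use the quadratic sup-convolution, as in \cite{LL}.

\begin{lem}[Envelope]\label{envelope}
Consider an $L$-Lipschitz function $u$ on a length space, and constants $c,r>0$. Suppose that for each $x$ some $z$ satisfies $d(x,z)\le r$ and $u(z)\ge u(x)+cr$. Then the function
\[
u^*(x)~=~\sup_z\Big\{u(z)-\frac{c}{2r}d(x,z)^2\Big\}
\]
is $2L$-Lipschitz, satisfies $cr/2\le u^*-u\le L^2r/(2c)$, and climbs everywhere at rate $c^2/(10L)$. The supremum may be restricted to $d(x,z)\le 2Lr/c$.
\end{lem}

\begin{proof}
With $d=d(x,z)$, the expression in braces is at most $u(x)+Ld-cd^2/(2r)$. This gives the upper bound and the restriction on $d$, while the hypothesis gives the lower bound. Because of the restriction, moving $x$ a distance $t$ lowers $u^*$ by at most $2Lt+ct^2/(2r)$. In a length space, the Lipschitz bound follows.

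For small $t>0$, choose $z$ attaining the supremum to within $t^2\le cr/4$. Then $d\ge cr/(4L)$. Choose $x'$ with $d(x,x')\le t$ and $d(x',z)\le d-t+t^2$. Using the same point $z$ for $x'$ shows
\[
u^*(x')-u^*(x)~\ge~\frac{cd}{2r}(t-t^2)-t^2~\ge~\frac{c^2}{10L}\,t. \qedhere
\]
\end{proof}

\section{The cube}
Our additional variables lie in the {\em cube}
\[
Q~=~\big\{h\in L_2[0,1]:\ |h(\omega)|\le1\mbox{ almost everywhere}\big\},
\]
with the $L_2$ metric. This set is closed and convex, with diameter $2$. Splitting the interval shows that it is bi-Lipschitz equivalent to each of its finite powers.

The closed unit ball $D$ of $K$ is a linear image of the cube, by a classical Gaussian construction. Take a linear isometry $v\mapsto\gamma_v$ from $K$ onto a space of centered Gaussian variables on $[0,1]$, and define $P\colon L_2[0,1]\to K$ and $T\colon D\to Q$ by
\[
\ip{Ph}{v}=\sqrt{\frac\pi2}\int_0^1 h\gamma_v
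\qquad\mbox{and}\qquad
T(y)=|y|\,\mbox{sign}\,\gamma_y .
\]
Then $\|P\|\le2$, $P(Q)=D$, and $T$ is continuous with $PT(y)=y$. Replacing $h\in Q$ by $h+s(T(v)-h)$, for $s\in[0,1]$, will be called {\em steering toward $v$}. It moves $h$ by at most $2s$, and it adds $s(v-y)$ to the image $y=Ph$.

Any piecewise $C^1$ path $y$ in $\frac12D$ lifts through $P$ to a path in $Q$ at most four times as long, from any initial preimage. To see this, solve the linear equation
\begin{equation}\label{lift}
\dot h~=~2|\dot y|\Big(T\Big(y+\frac{\dot y}{2|\dot y|}\Big)-h\Big),
\end{equation}
with right-hand side zero when $\dot y=0$. The solution stays in $Q$ by convexity, and $Ph-y$ solves a homogeneous linear equation with initial value zero.

We next map $H$ onto the cube so that, within each fiber, we can make progress in any prescribed direction $u$. Progress is measured by $\ip{u}{\cdot}$ plus a bounded correction. The model is three-dimensional.

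Let $\zeta\colon\R\to[-1,1]$ be a periodic zigzag function, with slopes $\pm1$ and turning values $\pm1$. For $p,u\in\R^3$, write $q_i=\zeta(p_i)$ and define
\[
\mu(p)=\mbox{median}(q_1,q_2,q_3),\qquad
\beta(u,p)=\max_i\big\{16|u_i|-2|u|\,|q_j-q_k|\big\},
\]
where $\{i,j,k\}=\{1,2,3\}$. The function $\mu\colon\R^3\to[-1,1]$ is $1$-Lipschitz. It is regular with modulus $\sqrt3$, as we see by adding the same amount to each $q_i$ and truncating at $\pm1$. The function $\beta$ vanishes for $u=0$, is $20$-Lipschitz in $u$, and is $3|u|$-Lipschitz in $p$.

\begin{lem}\label{median}
Given $u\ne0$, each point $p\in\R^3$ is the initial point of an infinite unit-speed path along which $\mu$ is constant and which, by each time $s$, has increased $\ip{u}{\cdot}+\beta(u,\cdot)$ by at least $s|u|/4$. It is also the initial point of a ray on which $\beta(u,\cdot)\ge\beta(u,p)$ and $\ip{u}{\cdot}$ increases at rate at least $|u|/4$.
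\end{lem}

\begin{proof}
Let $i$ be the first index attaining the maximum. Since $|q_j-q_k|\le2$, we have $16|u_i|\ge(16/\sqrt3-4)|u|$, so $|u_i|\ge|u|/4$. For the ray, move $p_i$ in the direction of the sign of $u_i$. This leaves the $i$th term of the maximum unchanged.

For the path, note that the median lies between $q_j$ and $q_k$. First move $p_j$, and then $p_k$, so that $q_j$ and $q_k$ travel monotonically to the median. The median stays fixed, the $i$th term increases at rate $2|u|$, and $\ip{u}{\cdot}$ decreases at rate at most $|u|$. Once $q_j=q_k$, the median does not depend on $p_i$, so we can continue by moving $p_i$ as before.
\end{proof}

We now use this model at almost every point of $[0,1]$, at a variable scale $t$.

\begin{prop}[Controls]\label{controls}
Suppose $\dim H=\infty$. There are mappings
\[
\Phi\colon H\times(0,\infty)\to Q\times Q
\quad\mbox{and}\quad
b\colon H\times H\times(0,\infty)\to\R
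\]
and an absolute constant $C_0\ge1$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $|\Phi(x,t)-\Phi(x',t')|\le C_0\big(|x-x'|/t+|\log(t'/t)|\big)$.
\item[\rm(b)] Given $x$, $t$, and $h\in Q\times Q$, some $x'$ satisfies $\Phi(x',t)=h$ and $|x'-x|\le C_0t\,|h-\Phi(x,t)|$.
\item[\rm(c)] $b(u,x,t)$ vanishes for $u=0$, is $C_0t$-Lipschitz in $u$, and is $C_0|u|$-Lipschitz in each of $x$ and $t$.
\item[\rm(d)] Given $u$, $x$, $t$, and $s>0$, some $x'$ satisfies $|x'-x|\le s|u|$, $\Phi(x',t)=\Phi(x,t)$, and
\[
\ip{u}{x'-x}+b(u,x',t)-b(u,x,t)~\ge~s|u|^2/4 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
We first need a way to pass from one scale to the next. For $a,a'\in[-1,1]$ and $0\le\theta\le\frac12$, set
\[
m_\theta(a,a')~=~a+\tfrac12\,\mbox{sign}(a'-a)\big(|a'-a|-2+4\theta\big)^+,
\]
and set $m_{1-\theta}(a,a')=m_\theta(a',a)$. The result lies between $a$ and $a'$, is Lipschitz in all three variables, and equals $a$, the average, and $a'$ at $\theta=0,\frac12,1$ respectively.

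Each $m_\theta$ is regular onto $[-1,1]$ with modulus $2$. Indeed, for $\theta\le\frac12$, raising $a$ raises $m_\theta$ at rate at least $\frac12$. If $a=1$ and $m_\theta<1$, then raising $a'$ raises $m_\theta$ at rate $\frac12$ until it reaches $1$. The remaining cases are symmetric.

Write a point $p\in\R^{12}$ as four blocks $p^j\in\R^3$, reading the integer $j$ modulo $4$. For $t=2^{j+\theta}$ with $0\le\theta\le1$, define
\[
\phi(p,t)~=~m_\theta\big(\mu(2^{-j}p^j),\ \mu(2^{-j-1}p^{j+1})\big).
\]
With the cutoff $w(s)=\min\{1,(2-|s|)^+\}$, define also
\[
B(u,p,t)~=~\sum_j w(\log_2t-j)\,2^j\beta(u^j,2^{-j}p^j).
\]
The indices with nonzero weight satisfy $t/4<2^j<4t$, so they belong to distinct blocks. The analogues of (a), (b) and (c) for $\phi$ and $B$ follow directly from the properties of $\mu$, $m_\theta$ and $\beta$.

For (d), we move each block $p^j$ for time $s|u^j|$. The two blocks on which $\phi(\cdot,t)$ depends have weight one in $B$, and there we follow the path in Lemma \ref{median}, rescaled. In the other two blocks we follow the ray (or simply the direction of $u^j$, if the block does not appear in $B$). Then $\phi$ is unchanged, and each block contributes a gain of at least $s|u^j|^2/4$.

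Now identify $H$ with $L_2([0,1];\R^{12})$, and set
\[
\Phi(x,t)(\omega)=\phi(x(\omega),t),\qquad
b(u,x,t)=\int_0^1B(u(\omega),x(\omega),t)\,d\omega .
\]
The moves described above are Borel functions of their data, so we can perform them for all $\omega$ at once. Integration and the Cauchy--Schwarz inequality give (a)--(d), with $\Phi$ taking values in $Q$. Finally, identify $Q$ with $Q\times Q$.
\end{proof}

\section{Main result}
We allow the size of our perturbation to vary from point to point. Consider a $1$-Lipschitz function $\delta\colon H\to\R_+$ and a component $G$ of the set $[\delta>0]$. Define a metric on $G$ by
\[
k(x,x')~=~\inf_\gamma\int_\gamma\frac{ds}{\delta},
\]
over rectifiable paths in $G$ from $x$ to $x'$. For $\delta\equiv1$ this is the norm metric, and for $\delta=d(\cdot,Z)$ it is the quasihyperbolic metric \cite{GP}. The function $\log\delta$ is $1$-Lipschitz for $k$, and $k(x,x')\ge\log\big(1+|x-x'|/\delta(x)\big)$. Comparing with line segments, we deduce
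\begin{equation}\label{compare}
\frac12\,\frac{|x-x'|}{\delta(x)}~\le~k(x,x')~\le~2\,\frac{|x-x'|}{\delta(x)}
\end{equation}
whenever $k(x,x')\le\frac13$ or $|x-x'|\le\frac12\delta(x)$. In particular, $(G,k)$ is a complete length space.

\begin{thm}[Absorption]\label{absorb}
Suppose $\dim H=\infty$. There is a Lipschitz quotient
\[
(\psi,\Psi)\colon (G,k)\to(G,k)\times Q,
\]
whose Lipschitz constant and modulus are bounded by absolute constants, such that $|\psi(x)-x|\le\delta(x)/4$ for all $x\in G$.
\end{thm}

\begin{proof}
Write $\Phi=(\Phi_1,\Phi_2)$ in Proposition \ref{controls}, and let $P$ map $Q$ onto the unit ball of $H$ itself. For a large constant $\Lambda$, define
\[
\psi_t(x)~=~x+\big(\Lambda t+b(y,x,t)\big)y,\qquad\mbox{where } y=P\Phi_1(x,t).
\]
We claim that, for each $t>0$ and unit vector $v$, the function $\ip{\psi_t}{v}$ climbs at rate $\frac18$ at each $x$, through points $x'$ with $\Phi_2(x',t)=\Phi_2(x,t)$. We use $\Delta$ for the change in a quantity from $x$ to $x'$, and we fix $\theta\in(0,1)$ with
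\[
(1-\theta)^2/4-\sqrt{2\theta}-C_0\theta~\ge~1/8 .
\]

Suppose first $\ip{y}{v}\ge1-\theta$, so $|y|\ge1-\theta$ and $|y-v|\le\sqrt{2\theta}$. Apply property (d) with $u=y$. Then $\Phi$ and $y$ do not change, $|\Delta x|\le s$, and $|\Delta b|\le C_0s$. Hence
\begin{equation}\label{split}
\ip{\Delta\psi_t}{v}
=\big(\ip{\Delta x}{y}+\Delta b\big)+\ip{\Delta x}{v-y}-\big(1-\ip{y}{v}\big)\Delta b
~\ge~s/8 .
\end{equation}

Suppose instead $\ip{y}{v}<1-\theta$. Use property (b) to steer $\Phi_1$ toward $v$, keeping $\Phi_2$ fixed. Then $|\Delta x|\le2C_0st$ and $\Delta y=s(v-y)$. By property (c), the vector $\Delta\psi_t$ differs from $\Lambda t\Delta y$ by at most $C'st$, for an absolute constant $C'$ independent of $\Lambda$. Choosing $\Lambda=(C'+2C_0)/\theta$, we obtain
\[
\ip{\Delta\psi_t}{v}~\ge~(\Lambda\theta-C')st~=~2C_0st~\ge~|\Delta x|.
\]
Since $s>0$ is arbitrarily small in both cases, the claim follows.

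By properties (a) and (c), there is an absolute constant $C_1\ge1$ such that, for every $t_0>0$, the mapping $(x,t)\mapsto(\psi_t(x),t_0\Phi_2(x,t))$ is $C_1$-Lipschitz on $H\times[t_0/2,2t_0]$, using the sum metric on both products. Set $A=2C_0(C_1+1)$, and fix $\epsilon>0$ with
\[
AC_1\epsilon\le\tfrac1{16}\quad\mbox{and}\quad(\Lambda+C_0)\epsilon\le\tfrac14 .
\]
We define
\[
t(x)=\epsilon\delta(x),\qquad \psi(x)=\psi_{t(x)}(x),\qquad \Psi(x)=\Phi_2(x,t(x)).
\]
Then $|\psi(x)-x|\le\delta(x)/4$, so $\psi$ maps $G$ into $G$. By (\ref{compare}), the mapping $(\psi,\Psi)$ is locally Lipschitz for $k$, with an absolute constant, and hence globally so.

To prove regularity, fix $x_0\in G$ and a target $(z,h)\in G\times Q$. Put $t_0=t(x_0)$ and
\[
E(x,t)~=~|\psi_t(x)-z|+At_0\,|\Phi_2(x,t)-h| .
\]
Hold $t\in[t_0/2,2t_0]$ fixed, and suppose $E(x,t)>0$. If $\Phi_2(x,t)=h$, the claim shows that $E(\cdot,t)$ has slope at least $\frac18$ at $x$. Otherwise, use property (b) to move $\Phi_2$ a small distance $s$ toward $h$. Then $|\Delta x|\le2C_0t_0s$, while $E$ decreases by at least $(A-2C_0C_1)t_0s=2C_0t_0s$, so the slope is at least $1$.

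Letting $t$ vary with $x$ changes $E$ by at most a further $AC_1\epsilon|\Delta x|\le|\Delta x|/16$. Thus, inside the ball of radius $\delta(x_0)/2$ about $x_0$, the function $x\mapsto E(x,t(x))$ has slope at least $\frac1{16}$ wherever it is positive. If $E(x_0,t_0)<\delta(x_0)/64$, then Theorem \ref{error} shows that the preimage of $(z,h)$ has norm distance at most $16E(x_0,t_0)$ from $x_0$.

By (\ref{compare}), this is the regularity inequality for $k$, with an absolute modulus, for all targets within an absolute distance of $(\psi(x_0),\Psi(x_0))$. Since $(G,k)\times Q$ is a length space, we reach any other target in finitely many such steps along a nearly shortest path.
\end{proof}

The conclusion is impossible in finite dimensions, where Lipschitz mappings cannot raise Hausdorff dimension.

\section{Approximate transversality}
With an independent variable in the cube available, the two cases in the previous proof apply to much more general mappings than the identity.

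\begin{proof}[Proof of Theorem \ref{coarse}]
We first reduce to the case where $g$ is Lipschitz. By (\ref{cl}), the restriction of $g$ to a maximal $r$-separated set is $L$-Lipschitz. Kirszbraun's theorem \cite{BL}, which extends Lipschitz mappings between Hilbert spaces without increasing the constant, gives an $L$-Lipschitz mapping $\tilde g$ on $H$ with $|\tilde g-g|\le2Lr$. Applying (\ref{co}) repeatedly, $N=\lceil8L/c\rceil$ times, shows that $\tilde g$ satisfies (\ref{co}) with $Nr$ and $c/2$ in place of $r$ and $c$. After rescaling and renaming, we can therefore assume that $g$ is $L$-Lipschitz and $r=1$.

For $y\in D$, define
\[
a(y,x)~=~\sup_{w\in H}\Big\{\ip{g(x+w)-g(x)}{y}-\frac c4|w|^2\Big\}.
\]
We may restrict to $|w|\le4L/c$. Hence $0\le a\le L^2/c$, and $a$ is $2L$-Lipschitz in $x$ and $(4L^2/c)$-Lipschitz in $y$. When $|y|\ge\frac12$, Lemma \ref{envelope} applies to $\ip{g}{y}$ with constant $c/2$. It shows that $\ip{g}{y}+a(y,\cdot)$ climbs everywhere at rate $c'=c^2/(40L)$.

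Choose $\theta\in(0,\frac12]$ with $L\sqrt{2\theta}+2L\theta\le c'/2$, and set $\Lambda=(2+10L^2/c)/\theta$. Consider the Lipschitz mapping $F\colon H\times Q\to K$ given by
\[
F(x,h)~=~g(x)+\big(\Lambda+a(y,x)\big)y,\qquad\mbox{where } y=Ph,
\]
and any unit vector $v$. If $\ip{y}{v}\ge1-\theta$, we fix $h$ and move $x$ so that $\ip{g}{y}+a(y,\cdot)$ climbs. As in (\ref{split}),
\[
\ip{\Delta F}{v}~\ge~\big(c'-L\sqrt{2\theta}-2L\theta\big)|\Delta x|~\ge~\frac{c'}2|\Delta x| .
\]
Otherwise we fix $x$ and steer $h$ toward $v$, obtaining
\[
\ip{\Delta F}{v}~\ge~(\Lambda\theta-10L^2/c)s~=~2s~\ge~|\Delta h| .
\]
By Corollary \ref{climb}, $F$ is a Lipschitz quotient. So is $f=F\circ(\psi,\Psi)$, where $(\psi,\Psi)$ comes from Theorem \ref{absorb} with $\delta\equiv1$. Finally, $|f-g|\le L+\Lambda+L^2/c$.
\end{proof}

\section{Transversal intersections}
To prescribe a zero set exactly, we construct the norm and the direction of $f$ separately. For the direction we need the following result.

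\begin{prop}\label{sphere}
If $\dim K\ge3$, there is a Lipschitz quotient from $Q$ onto the unit sphere $S$ of $K$, with absolute constants.
\end{prop}

\begin{proof}
We begin with a mapping that is regular on part of its domain. Fix orthonormal vectors $e,e'\in K$, and let $R_\vartheta$ be the rotation through angle $\vartheta$ in their plane. Let $P_0$ be the Gaussian mapping of $Q$ onto the unit ball of $e^\perp$. On that ball, define
\[
\sigma(y)~=~-\cos(2\pi|y|)\,e+\sin(2\pi|y|)\,\frac{y}{|y|}\qquad(0<|y|\le\tfrac12),
\]
with $\sigma(0)=-e$, and $\sigma(y)=e$ for $|y|\ge\frac12$. For $m=(h_1,h_2)\in M=Q\times Q$, set
\[
\vartheta=\pi\int_0^1h_2,\qquad g(m)=R_\vartheta\,\sigma(P_0h_1),\qquad
\nu(m)=|g(m)-R_\vartheta e| .
\]
The mappings $g$ and $\nu$ are Lipschitz. We claim two properties, with absolute constants $C$ and $\ell$.
\begin{enumerate}
\item[(i)] If $\nu(m)\ge\frac35$, then each $g'\in S$ near $g(m)$ equals $g(m')$ for some $m'$ with $|m'-m|\le C|g'-g(m)|$ and $|\nu(m')-\nu(m)|\le|g'-g(m)|$.
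\item[(ii)] Each $m$ is joined to a point where $\nu\ge\frac7{10}$ by a path of length at most $\ell$ on which $g$ is constant.
\end{enumerate}

For (i), note that on the ball $|y|\le\frac12$, the mapping $\sigma$ is a rescaled exponential map at $-e$. Its inverse has uniformly bounded derivative at distance at least $\frac12$ from $e$. We therefore keep $h_2$ fixed, invert $\sigma$, and lift through $P_0$ by (\ref{lift}).

For (ii), since $|R_0e-R_{\pi/2}e|=\sqrt2$, one of these two points is at distance at least $\frac7{10}$ from $g(m)$. Move $h_2$ linearly to the corresponding constant, $0$ or $\frac12$. The angle $\vartheta$ then moves monotonically through at most $3\pi/2$. To keep $g$ constant, we need a path $y$ with $\sigma(y)=R_{-\vartheta}\,g(m)$. After shrinking $h_1$ if necessary, which does not change $g$, we can take $|y|\le\frac12$.

The norm $|y|$ is then Lipschitz in $\vartheta$. The direction of $y$ is that of $g_\perp+s(\vartheta)e'$, where $g_\perp$ is the component of $g(m)$ orthogonal to $e$ and $e'$, and $s$ is a sinusoid. If $g_\perp\ne0$, this direction moves along half a great circle, reversing at most twice. If $g_\perp=0$, then $y$ moves on a line, and is determined continuously except at the one possible angle where $R_{-\vartheta}\,g(m)=e$. At that angle we pause, and move $y$ along the sphere $|y|=\frac12$ to the point required for continuing. This is possible because $\dim e^\perp\ge2$. In all cases $y$ has bounded length, and lifting by (\ref{lift}) proves (ii).

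We now build a function that increases along these paths. Put $\theta=\frac1{20}$ and $\eta=\theta/(10\ell)$. Define the {\em cost} of a path $\gamma$ in $M$ as
\[
\eta\,\mbox{length}(\gamma)+8\,\mbox{length}(g\circ\gamma),
\]
and let $\rho$ be the resulting metric, which is bi-Lipschitz equivalent to the original one. The function
\[
\alpha(m)~=~\sup_{m'}\big\{\theta\nu(m')-\rho(m,m')\big\}
\]
is Lipschitz and satisfies $\alpha\ge\theta\nu$. By (ii), we have $\frac35\theta\le\alpha\le2\theta$. On $M\times Q$, define
\[
W(m,h)=g(m)+\alpha(m)Ph\qquad\mbox{and}\qquad\Theta=W/|W| .
\]
Since $0.9\le|W|\le1.1$, the mapping $\Theta$ is Lipschitz. By Corollary \ref{climb}, it is regular provided that $\ip{W}{v}$ climbs at an absolute rate at $(m,h)$ for each unit vector $v\perp W(m,h)$. Write $y=Ph$. There are three cases.

If $\ip{y}{v}\le\frac12$, steer $h$ toward $v$. The gain is at least $\alpha(m)s/2$, while $|\Delta h|\le2s$.

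Suppose $\ip{y}{v}>\frac12$ and $\alpha(m)=\theta\nu(m)$. Then $\nu(m)\ge\frac35$. Since $|\ip{g(m)}{v}|\le0.1$, property (i) lets us move $g$ a small distance $t$ with $\ip{\Delta g}{v}\ge0.9t$ and $|\Delta m|\le Ct$. Moreover $\Delta\alpha\ge\theta\Delta\nu\ge-\theta t$, so the gain is at least $(0.9-\theta)t$.

Finally, suppose $\ip{y}{v}>\frac12$ and $\alpha(m)>\theta\nu(m)$. By continuity, there is $t_0>0$ such that $\theta\nu(m')\le\alpha(m)-t_0$ whenever $\rho(m,m')\le t_0$. Given $t\in(0,t_0)$, choose a path from $m$ to some $m'$ such that $\theta\nu(m')$ minus the cost of the path is at least $\alpha(m)-t/2$. Its cost must exceed $t_0$. Follow it until cost $t$ has been spent. The remainder of the path shows $\Delta\alpha\ge t/2$, while $|\Delta g|\le t/8$ and $|\Delta m|\le t/\eta$. The gain is at least $t/4-t/8$.

Thus $\Theta$ is a Lipschitz quotient, and its domain $Q^3$ is bi-Lipschitz equivalent to $Q$.
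\end{proof}

Geodesic distance from a fixed point is a Lipschitz quotient from $S$ onto $[0,\pi]$. Splitting the cube once more, we therefore obtain a Lipschitz quotient from $Q$ onto $[0,1]\times S$.

\begin{proof}[Proof of Theorem \ref{zeros}]
Suppose $Z=f^{-1}(0)$, where $f$ is $L$-Lipschitz and regular with modulus $\kappa$. Note $\kappa L\ge1$. Since $f$ is not constant on any ball, $Z$ has empty interior. Given $x_0\notin Z$, put $\eta=1/(4\kappa L)$ and $a_j=(1+\eta)^j|f(x_0)|$. Regularity gives points $x_j$ with
\[
f(x_j)=(1+\eta)^jf(x_0)\quad\mbox{and}\quad|x_{j+1}-x_j|\le2\kappa\eta a_j .
\]
On the segment $[x_j,x_{j+1}]$ we have $|f|\ge a_j/2$, and hence $d(\cdot,Z)\ge a_j/(2L)$. The polygonal path from $x_0$ to $x_{j+1}$ has length at most $4\kappa a_j$. Parametrizing by arclength proves the escape property with $\lambda=1/(8\kappa L)$.

Conversely, suppose $Z$ has the escape property with constant $\lambda$. Constants denoted by $C$ now depend only on $\lambda$. Set $\delta=d(\cdot,Z)$, and consider any component $G$ of $H\setminus Z$.

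The function $u=\log\delta$ is $1$-Lipschitz on $(G,k)$. Moving toward nearly nearest points of $Z$ shows that $-u$ climbs everywhere at rate $\frac12$. Along an escape curve from $x$, we have
\[
\delta(\gamma(t))~\ge~\max\{\delta(x)-t,\ \lambda t\}~\ge~\lambda\delta(x)/2 .
\]
The point $z=\gamma(3\delta(x)/\lambda)$ therefore satisfies $u(z)\ge u(x)+1$ and $k(x,z)\le r$, where $r=6/\lambda^2$. Lemma \ref{envelope}, with $c=1/r$, gives a $2$-Lipschitz function $u^*$ on $(G,k)$ that climbs everywhere at rate $1/(10r^2)$ and satisfies $\frac12\le u^*-u\le r^2/2$.

We interpolate between these two functions, defining
\[
U(x,\chi)~=~(1-\chi)u(x)+\chi u^*(x)\qquad\mbox{on } (G,k)\times[0,1].
\]
To increase $U$, raise $\chi$ if $\chi<1$, and otherwise increase $u^*$. To decrease $U$, lower $\chi$ if $\chi>0$, and otherwise decrease $u$. By Corollary \ref{climb}, $U$ is a Lipschitz quotient onto $\R$. Using Theorem \ref{absorb}, Proposition \ref{sphere}, and $U$ in turn, we obtain Lipschitz quotients
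\[
(G,k)~\to~(G,k)\times Q~\to~(G,k)\times[0,1]\times S~\to~\R\times S .
\]
Denote their composition by $(l,\Theta)$, and note $|l-\log\delta|\le C$. Define $f=\exp(l)\,\Theta$ on each component $G$, and $f=0$ on $Z$. Then
\begin{equation}\label{size}
\delta/C~\le~|f|~\le~C\delta,
\end{equation}
so the zero set of $f$ is exactly $Z$.

By (\ref{compare}) and (\ref{size}), $f$ is $C$-Lipschitz along segments that miss $Z$. If the segment $[x,x']$ meets $Z$, then $|f(x)|+|f(x')|\le C|x-x'|$. Hence $f$ is Lipschitz.

For regularity, first suppose $x\notin Z$. If the ratio $|y-f(x)|/|f(x)|$ is below a sufficiently small constant, regularity of $(l,\Theta)$ gives a point $x'\in f^{-1}(y)$ with
\[
k(x,x')~\le~C\,|y-f(x)|/|f(x)|~\le~\tfrac13 .
\]
By (\ref{compare}) and (\ref{size}), $|x-x'|\le C|y-f(x)|$. We reach any other $y\ne0$ in finitely many such steps, along a path in $K\setminus\{0\}$ of length at most $2|y-f(x)|$. For $y=0$, the required inequality is (\ref{size}). Thus $d(x,f^{-1}(y))\le C|f(x)-y|$ for all $x\notin Z$. Both sides are continuous in $x$, and $Z$ has empty interior, so the inequality holds everywhere.
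\end{proof}

The values on $Z$ need not be zero.

\begin{cor}[Extension]
If $\dim H=\infty$ and $Z\subset H$ has the escape property, then every Lipschitz mapping from $Z$ into $K$ extends to a Lipschitz quotient from $H$ onto $K$.
\end{cor}

\begin{proof}
Take any Lipschitz extension $g$. Theorem \ref{zeros}, followed by a linear surjection if $\dim K<3$, gives a Lipschitz quotient $f$ vanishing on $Z$. For large $\Lambda$, Corollary \ref{climb} applies to $g+\Lambda f$.
\end{proof}

The assumption $\dim K\ge3$ in Theorem \ref{zeros} cannot be dropped, even for $Z=\{0\}$. When $K=\R$, the zero set must disconnect $H$. When $K=\R^2$, the argument of $f$ would have a continuous branch on the simply connected set $H\setminus\{0\}$. Since $|f(x)|$ is comparable to $|x|$, this branch would be bounded on each annulus about the origin. But following the unit circle repeatedly, in small steps, increases it without bound inside one annulus.

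\section{Hyperplanes in Banach spaces}
We end by leaving Hilbert space. The cube is no longer available, but for a hyperplane we need only a bounded Lipschitz mapping that can be steered. We obtain one by averaging over the tail of a sequence.

\begin{lem}\label{tail}
Let $D$ be the closed unit ball of a real Banach space $Y$, and let $V=\ell_p(Y\oplus_1\R)$, where $1\le p<\infty$. There is a Lipschitz mapping $J\colon V\to D$ such that, for all $x\in V$, $v\in D$ and $s\in[0,1]$, some $x'\in V$ satisfies
\[
|x'-x|\le8s\quad\mbox{and}\quad J(x')=(1-s)J(x)+sv .
\]
\end{lem}

\begin{proof}
Given $x=(x_1,x_2,\ldots)$, define positive radii by
\[
r_0=1,\qquad r_i=\max\big\{|x_i|,\ \tfrac12\min\{1,r_{i-1}\}\big\}.
\]
The radii of two sequences satisfy $|r_i-r_i'|\le|x_i-x_i'|+\frac12|r_{i-1}-r'_{i-1}|$, so $x\mapsto(r_i)_{i\ge1}$ is a $2$-Lipschitz mapping into $\ell_p$. Let $\tau_i$ be the $\ell_p$ norm of the tail $(r_i,r_{i+1},\ldots)$, and put $\chi_i=\min\{1,(2-\tau_i)^+\}$. Write the $Y$-component of $x_i$ as $r_iu_i$, so $u_i\in D$, and define
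\[
\rho_i=\chi_ir_i,\qquad \xi_i=\rho_iu_i,\qquad
J(x)=\frac{\sum_i\rho_i^p\,u_i}{\sum_i\rho_i^p}.
\]

The radii with $\chi_i>0$ form a tail of norm at most $2$, so $\|\rho\|_p\le2$. Now let $i\ge1$ be the first index with $\tau_i\le1$. Either $r_{i-1}\ge\frac12$, in which case $r_i\ge\frac14$, or else $i>1$ and $\tau_i\ge\tau_{i-1}-r_{i-1}\ge\frac12$. Hence $\|\rho\|_p\ge\frac14$.

For two sequences $x,x'$, we have $|\chi_i-\chi_i'|\le2|x-x'|$. When $\chi_i>\chi_i'$, write
\[
\rho_i-\rho_i'~=~\chi_i'(r_i-r_i')+(\chi_i-\chi_i')r_i ,
\]
and argue symmetrically otherwise. The radii occurring in the last term have norm at most $2$. Thus $\rho$ is a Lipschitz function of $x$ into $\ell_p$, and the same argument applies to $\xi$. On the convex cone $|\xi_i|\le\rho_i$, the expression $\rho_i^pu_i=\rho_i^{p-1}\xi_i$ changes by at most
\[
p\max\{\rho_i,\rho_i'\}^{p-1}\big(|\rho_i-\rho_i'|+|\xi_i-\xi_i'|\big).
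\]
H\"older's inequality and the bounds on $\|\rho\|_p$ now show that $J$ is Lipschitz.

To steer, replace $u_i$ by $(1-s)u_i+sv$ whenever $\chi_i>0$. This moves the $Y$-component of $x_i$ by at most $2sr_i$. By moving the real component by at most the same amount, we can retain $|x_i|\le r_i$, with equality if equality held before. By induction no radius changes, so neither do the weights in $J$. The total displacement is at most $8s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{banach}]
The space $\ell_p(Y)$ is isomorphic to its finite powers and contains $\ell_p$ as a direct summand. It is therefore isomorphic to $V^5\times\R$. Write $x\in V^5$ as five blocks $x^j$, reading the integer $j$ modulo $5$. For $t>0$, define
\[
w_j(t)=\tfrac14\,\mbox{length}\big([j,j+1]\cap[\log t-4,\log t]\big),\qquad
y(x,t)=\sum_jw_j(t)\,J(e^{-j}x^j).
\]
The weights sum to one. Those that are nonzero satisfy $e^{-5}t<e^j<t$, and so belong to distinct blocks. Furthermore,
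\begin{equation}\label{slow}
|y(x,t)-y(x,t')|~\le~\tfrac12\,|\log(t'/t)| .
\end{equation}
Hence the mapping given by $f(x,t)=|t|\,y(x,|t|)$ for $t\ne0$, and $f(x,0)=0$, is Lipschitz. It vanishes on the hyperplane $t=0$.

To prove regularity, consider a point $(x,t)$, with $t\ge0$ by symmetry, and a nonzero vector $z\in Y$. Set $t'=t+2|z|$ and
\[
v~=~\frac{z+f(x,t)-t\,y(x,t')}{t'-t}.
\]
By (\ref{slow}), $|v|\le1$. Apply Lemma \ref{tail}, with $s=(t'-t)/t'$, to each rescaled block $e^{-j}x^j$ having $w_j(t')>0$. Each block $x^j$ moves by at most $8st'=16|z|$, and the resulting point $x'$ satisfies
\[
f(x',t')~=~t\,y(x,t')+(t'-t)v~=~f(x,t)+z .
\]
Thus $f$ is regular. The last assertion follows because $\ell_p(Y)$ is isomorphic to $Y$ when $Y$ is $\ell_p$ or $L_p[0,1]$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AS} R.D. Anderson and R. Schori.
Factors of infinite-dimensional manifolds.
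{\em Trans. Amer. Math. Soc.}, 142:315--330, 1969.

\bibitem{BJLPS} S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman.
Affine approximation of Lipschitz functions and nonlinear quotients.
{\em Geom. Funct. Anal.}, 9:1092--1127, 1999. Preprint version: arXiv:math/9711206.

\bibitem{BL} Y. Benyamini and J. Lindenstrauss.
{\em Geometric Nonlinear Functional Analysis, Volume 1}.
American Mathematical Society, 2000.

\bibitem{Cs} M. Cs\"ornyei.
Can one squash a space into the plane without squashing?
{\em Geom. Funct. Anal.}, 11:933--952, 2001.

\bibitem{DIL} D. Drusvyatskiy, A.D. Ioffe, and A.S. Lewis.
Transversality and alternating projections for nonconvex sets.
{\em Found. Comput. Math.}, 15:1637--1651, 2015. arXiv:1401.7569.

\bibitem{GP} F.W. Gehring and B.P. Palka.
Quasiconformally homogeneous domains.
{\em J. Analyse Math.}, 30:172--199, 1976.

\bibitem{Gorelik} E. Gorelik.
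The uniform nonequivalence of $L_p$ and $\ell_p$.
{\em Israel J. Math.}, 87:1--8, 1994.

\bibitem{Ioffe} A.D. Ioffe.
Metric regularity and subdifferential calculus.
{\em Uspekhi Mat. Nauk}, 55(3):103--162, 2000.

\bibitem{plane} W.B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman.
Uniform quotient mappings of the plane.
{\em Michigan Math. J.}, 47:15--31, 2000.

\bibitem{trees} W.B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman.
Lipschitz quotients from metric trees and from Banach spaces containing $\ell_1$.
{\em J. Funct. Anal.}, 194:332--346, 2002.

\bibitem{JLS} W.B. Johnson, J. Lindenstrauss, and G. Schechtman.
Banach spaces determined by their uniform structures.
{\em Geom. Funct. Anal.}, 6:430--470, 1996.

\bibitem{LL} J.-M. Lasry and P.-L. Lions.
A remark on regularization in Hilbert spaces.
{\em Israel J. Math.}, 55:257--266, 1986.

\bibitem{Rand} B. Randrianantoanina.
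On the structure of level sets of uniform and Lipschitz quotient mappings from $\R^n$ to $\R$.
arXiv:math/0301367, 2003.

\bibitem{Walsh} J.J. Walsh.
Monotone and open mappings on manifolds. I.
{\em Trans. Amer. Math. Soc.}, 209:419--432, 1975.

\bibitem{Wilson} D.C. Wilson.
Open mappings on manifolds and a counterexample to the Whyburn conjecture.
{\em Duke Math. J.}, 40:705--716, 1973.

\bibitem{Zhang} S. Zhang.
Coarse quotient mappings between metric spaces.
{\em Israel J. Math.}, 207:961--979, 2015.

\end{thebibliography}
\end{document}
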